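\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\title{Near-Optimal Worst Case Guarantees for\\
Off-Line Anytime Coalition Structure Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $a$ agents with nonnegative coalition values are to be partitioned
into coalitions, a search must examine $2^{a-1}$ of the $m$ coalition
structures before its best find is within any guaranteed ratio of optimum.
Sandholm, Larson, Andersson, Shehory and Tohm\'e proved this, and gave an
anytime algorithm that lowers the ratio afterwards. How quickly can it be
lowered?

We answer this asymptotically for off-line search, in which the structures
are chosen without looking at values and cost is the number of structures
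examined. If the number $t$ of extra structures is superpolynomial in $a$,
the best possible ratio is
$(1+o(1))\frac{a}{\ln t}\max\{\ln a,\,2\ln\frac{a}{\ln t}\}$.
For each fixed real $k>1$, the least number of structures that guarantees
ratio $k$ is $m^{1/k}(\frac{k}{k-1})^{(1-1/k)a}e^{o(a)}$. A single anytime
algorithm attains both expressions. For ratios linear in $a$, apart from
short intervals around $a/2,a/3,\dots$, it is within a factor $O(\ln a)$
of the least number of extra structures. In that range it beats by a
polynomial factor every search that selects structures by their coalition
sizes.

Finally, for deterministic on-line search that observes only the values of
whole structures, we determine the number of extra structures needed for
each integer ratio $2\le k<a$ to within a factor $12a^2$.
\end{abstract}

\section{Introduction}

Agents that can gain from working together must decide who works with whom.
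There are too many partitions of the agents to try them all. It is
therefore natural to examine only some, and to ask how far the best of
these can be from the best overall.

Sandholm et al.~\cite{S98,S99} began the worst case study of this question.
With $a$ agents, $2^{a-1}$ coalition structures are necessary and sufficient
for a finite ratio bound, and their anytime algorithm improves the bound as
it sees more. Their analysis of this improvement is tight for their own
algorithm. They left open whether other searches do better, whether one
anytime algorithm can be best for every amount of search, and whether it
helps to steer the search by the values observed. Later
work~\cite{DJ04,RMJ11} improved the search by selecting structures according
to the sizes of their coalitions.

This paper gives an anytime algorithm together with lower bounds that apply
to every set of structures fixed in advance. Let $m$ be the number of all
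coalition structures, and let $a\to\infty$. For a fixed integer bound
$k\ge2$, the guarantee of~\cite{S98} takes at least $m^{2/(k+1)-o(1)}$
structures, as does that of~\cite{DJ04} for odd $k$. We show that the right
exponent is $1/k$ for every real $k>1$, and we find the exponential factor
that accompanies it (Theorems~\ref{th:const} and~\ref{th:const-tight}). We
then find the best bound, up to a factor $1+o(1)$, for every superpolynomial
amount of extra search (Theorems~\ref{th:gen} and~\ref{th:gen-tight}). With
polynomially much extra search, selection by coalition sizes is wasteful.
For example, it needs $\Omega(a^4)$ extra structures for the bound $0.4a$,
while $O(a\ln a)$ suffice and $\Omega(a)$ are necessary
(Theorems~\ref{th:lin}--\ref{th:classes}). Steering the search by observed
values helps greatly, provided that only examined structures are charged for
(Theorems~\ref{th:on} and~\ref{th:on-tight}).

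\section{Model of coalition structure generation}

We use the model of~\cite{S98}. There is a set $A$ of $a\ge3$ agents. A
\emph{game} gives each coalition, i.e.\ each nonempty $S\subseteq A$, a
value $v_S\ge0$. A \emph{coalition structure} $CS$ is a partition of $A$
into coalitions, and its value is $V(CS)=\sum_{S\in CS}v_S$. A structure of
largest value is denoted by $CS^*$.

For a set $N$ of structures, let $k(N)$ be the least $k$ such that
\[
V(CS^*)\le k\max_{CS\in N}V(CS)\qquad\text{in every game.}
\]
If some coalition occurs in no member of $N$, then $k(N)=\infty$. Search is
\emph{off-line} if $N$ does not depend on the game. We assume this until
Section~\ref{se:online}. The cost of a search is $|N|$, and the work of
listing the structures is not charged. Since the first $2^{a-1}$ structures
are unavoidable, we count the \emph{extra} ones. For integers
$0\le t\le m-2^{a-1}$, put
\[
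k^*(t)=\min\{k(N):|N|\le 2^{a-1}+t\},\qquad
t^*(k)=\min\{t:k^*(t)\le k\}.
\]
Thus $k^*(t)$ is the bound of the best algorithm that is told its budget
beforehand. Asymptotic notation refers to $a\to\infty$, and implied
constants may depend on parameters that are called fixed.

\begin{table}[htb]
\centering
\begin{tabular}{|c|l|}
\hline
$a$, $m$ & Numbers of agents and of coalition structures.\\
$t$ & Number of structures searched beyond $2^{a-1}$.\\
$k^*(t)$, $k_1(t)$ & Bound with $t$ extra structures: best possible, and for Algorithm~\ref{al}.\\
$t^*(k)$, $t_1(k)$ & Extra structures for bound $k$: least possible, and for Algorithm~\ref{al}.\\
$(a)_u$ & $a(a-1)\cdots(a-u+1)$; it is at least $(a/e)^u$ for $0\le u\le a$.\\
\hline
\end{tabular}
\caption{\it Notation.}
\end{table}

\section{Search graph and size classes}

Coalition structures are the \emph{nodes} of the coalition structure graph
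of~\cite{S98}, whose level $l$ holds the structures with $l$ coalitions. The
bottom two levels have $2^{a-1}$ nodes, and every coalition occurs in one of
them. We call the nodes on levels $3,\dots,a$ \emph{upper} nodes. The
\emph{top} node consists of singletons. A \emph{size class} is the set of
all nodes with a given multiset of coalition sizes. These are the integer
partition subspaces of~\cite{R09}.

A \emph{packing} is a family of pairwise disjoint coalitions. Its
\emph{completion} is the node obtained by adding the uncovered agents, if
any, as one more coalition. A packing is \emph{seen} if it is a subset of
some node of $N$. Two simple principles, both implicit in~\cite{S98}, will
be used repeatedly.
\begin{itemize}
\item \emph{Grouping.} If the coalitions of every structure can be divided
into at most $k$ groups, each of which is seen, then $k(N)\le k$. Indeed,
one group of $CS^*$ has value at least $V(CS^*)/k$, and values are
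nonnegative.
\item \emph{Planting.} If no node of $N$ contains more than $j\ge1$ members
of a packing $P$, then $k(N)\ge|P|/j$. To see this, give value 1 to the
members of $P$ and 0 to all other coalitions.
\end{itemize}

\section{Search needed to establish a given bound}

A search with $t$ extra nodes can have more than $t$ upper nodes, because it
may skip parts of level 2. To prove lower bounds for all searches, we first
limit what can be gained in this way.

\begin{lemma}\label{le:sparse}
Suppose that every coalition occurs in a node of $N$ and that
$|N|\le2^{a-1}+t$. Let $U$ be the set of upper nodes in $N$. Then
\[
\sum_{CS\in U}(|CS|-2)\le(a-2)t .
\]
In particular, $|U|\le at$, $\sum_{CS\in U}|CS|\le3at$, and
$\sum_{CS\in U}\binom{|CS|}{2}\le2a^2t$.
\end{lemma}

\begin{proof}
Give each coalition $S\ne A$ the weight $w(S)=(|S|-1)/(a-2)\ge0$. The
weights of $S$ and $A\setminus S$ add up to 1, so the total weight is
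$2^{a-1}-1$. The coalitions of a node on level $l\ge2$ have total weight
\[
\frac{a-l}{a-2}=1-\frac{l-2}{a-2}.
\]
The node $\{A\}$ is in $N$, and every coalition $S\neq A$ occurs in another
node of $N$. Hence
\[
2^{a-1}-1\le|N|-1-\sum_{CS\in U}\frac{|CS|-2}{a-2},
\]
which is the first claim. The others follow because $1\le l-2$,
$l\le3(l-2)$ and $\binom l2\le al/2$ when $3\le l\le a$.
\end{proof}

The case $t=0$ recovers the result of~\cite{S98} that the bottom two levels
are the only minimal search.

\begin{lemma}\label{le:count}
Let $s$ and $j$ be integers with $1\le s<a/2$ and $2\le j\le q$, where
$q=\lfloor a/s\rfloor$. If $k^*(t)<q/(j-1)$, then
\[
at\binom qj q^j(s!)^j\ge(a)_{js}.
\]
\end{lemma}

\begin{proof}
Let $N$ attain $k^*(t)$. Order the agents uniformly at random, and let $P$
consist of the first $q$ consecutive runs of $s$ agents. By planting, some
node of $N$ contains $j$ members of $P$, whatever the outcome. It is an
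upper node because $j\ge2$ and $2s<a$.

Any $j$ given disjoint coalitions of size $s$ all belong to $P$ with
probability $(q)_j(s!)^j/(a)_{js}$. A node contains at most $\binom qj$ such
families, and $N$ has at most $at$ upper nodes by Lemma~\ref{le:sparse}. The
union bound gives the claim.
\end{proof}

\section{Lowering the bound with further search}

Our algorithm draws nodes from two lists. One contains whole size classes.
The other contains sparse sets $R(h,g)$, which matter only while the extra
search is polynomial. They are constructed in Section~\ref{se:linear}.

\medskip\noindent\rule{\textwidth}{0.4mm}
\begin{algorithm}\label{al}
{\bf SMALLEST-CLASS-FIRST}
\begin{enumerate}
\item Search levels 1 and 2, and then the top node.
\item While time and unsearched nodes remain, take nodes alternately from
the lists below. Pass over nodes already searched, and use only one list if
the other runs out.
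\begin{itemize}
\item List I: all size classes, in nondecreasing order of cardinality.
\item List II: for $h=3,4,\dots,a$ in turn, the sets $R(h,g)$ for
$g=2^{\lfloor\log_2a\rfloor},\dots,4,2,1$.
\end{itemize}
\item Return a searched node of largest value.
\end{enumerate}
\end{algorithm}
\noindent\rule{\textwidth}{0.4mm}\medskip

The first $x$ nodes of either list are searched within $2x+1$ extra nodes.
The next lemma shows that a class is reached at little more than its own
cost.

\begin{lemma}\label{le:list}
For $T\ge2$, Algorithm~\ref{al} searches all size classes of cardinality at
most $T$ within $aT\exp(O(\sqrt{\ln T}))$ extra nodes.
\end{lemma}

\begin{proof}
Consider a class other than that of the top node. Let
$s_0\ge s_1\ge\dots\ge s_j\ge2$ be its coalition sizes other than 1, and put
$u=s_1+\dots+s_j$. Fix the agents that are singletons, and fix one member of
each other coalition. The ways of placing the remaining agents give
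\[
\prod_{i=1}^j\binom{(s_0-1)+\dots+(s_i-1)}{s_i-1}
\ge\prod_{i=1}^j\binom{2(s_i-1)}{s_i-1}
\ge\prod_{i=1}^j2^{s_i-1}\ge2^{u/2}
\]
different nodes of the class. So a class of cardinality at most $T$ has
$u\le2\log_2T$. It is determined by $s_0$ and an integer partition of $u$,
and $u$ has at most $\exp(\pi\sqrt{2u/3})$ integer
partitions~\cite[Ch.~14]{Ap}. There are therefore at most
$a\exp(O(\sqrt{\ln T}))$ such classes, and they come first in List I.
\end{proof}

\subsection{Constant bounds}

For real $k>1$, let
\[
\Gamma_k=m^{1/k}\left(\frac k{k-1}\right)^{(1-1/k)a},
\qquad\text{and let}\qquad \psi(u)=\frac{(a)_u}{(\ln a)^u}.
\]
We use the estimate $\ln m=a(\ln a-\ln\ln a-1)+o(a)$ for the Bell
numbers~\cite[Ch.~6]{dB}. For $0\le u<a$, Stirling's formula gives
$\ln\psi(u)=u(\ln a-\ln\ln a-1)+(a-u)\ln\frac a{a-u}+O(\ln a)$. Thus, for
fixed $k$,
\begin{equation}\label{eq:psi}
\psi(u)=\Gamma_k\,e^{o(a)}\qquad\text{if }u=a/k+o(a/\ln a).
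\end{equation}

\begin{theorem}\label{th:const}
For every fixed real $k>1$, $t_1(k)\le\Gamma_k\,e^{o(a)}$.
\end{theorem}

\begin{proof}
Take any game. Call a coalition of $CS^*$ large if it has more than
$a/\ln^2a$ members, and let $b$ be the number of agents in large coalitions.
Sort the other coalitions of $CS^*$ by nonincreasing $v_S/|S|$. Take the
shortest initial segment that covers at least $(a-b)/k$ agents. It carries
at least a fraction $1/k$ of the value of the sorted coalitions, and the
number $u$ of agents in it satisfies
\[
u\le(a-b)/k+a/\ln^2a .
\]
Let $CS$ be the completion of this segment together with all the large
coalitions. Then $V(CS)\ge V(CS^*)/k$. We bound the cardinality of the size
class of $CS$.

A coalition of a given size $s>a/\ln^2a$ can be chosen in
$\binom as\le(ea/s)^s\le(e\ln^2a)^s$ ways. A packing that covers $u$ agents
can be chosen in $\binom auB_u$ ways, where $B_u$ is the Bell number. Put
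$z=\ln a-\ln\ln a$ in the identity $\sum_uB_uz^u/u!=\exp(e^z-1)$. This gives
\[
B_u/u!\le e^{a/\ln a}z^{-u}\le(\ln a)^{-u}e^{o(a)},
\]
uniformly in $u\le a$. So the class has at most
$(e\ln^2a)^b\,\psi(u)\,e^{o(a)}$ nodes.

Let $r=\lceil a/k+a/\ln^2a\rceil$, so that $r-u\ge b/k$. For large $a$ and
all $i<r$ we have $\psi(i+1)/\psi(i)=(a-i)/\ln a\ge\sqrt a$. Hence
$\psi(u)\le\psi(r)a^{-b/(2k)}$. Also $e\ln^2a\le a^{1/(2k)}$ for large $a$.
The class therefore has at most $\psi(r)e^{o(a)}=\Gamma_ke^{o(a)}$ nodes,
by~\eqref{eq:psi}, and this estimate does not depend on the game. The
overhead in Lemma~\ref{le:list} is $a\exp(O(\sqrt{a\ln a}))=e^{o(a)}$.
\end{proof}

\begin{theorem}\label{th:const-tight}
Theorem~\ref{th:const} is tight among all off-line searches: for every fixed
real $k>1$, $t^*(k)\ge\Gamma_k\,e^{-o(a)}$.
\end{theorem}

\begin{proof}
Let $s=\lceil\ln a\rceil$, $q=\lfloor a/s\rfloor$ and $j=\lceil q/k\rceil$.
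For large $a$ we have $2\le j\le q$ and $k<q/(j-1)$, so
Lemma~\ref{le:count} applies with $t=t^*(k)$. Put $u=js=a/k+O(\ln a)$. Then
\[
a\binom qj\le a2^q=e^{o(a)},\qquad q^j\le a^j\le e^u,\qquad
(s!)^j=\Big(\frac se\Big)^ue^{O(j\ln s)}=\Big(\frac{\ln a}e\Big)^ue^{o(a)}.
\]
The lemma gives $t\ge\psi(u)e^{-o(a)}$, and~\eqref{eq:psi} completes the
proof.
\end{proof}

\subsection{Superpolynomial extra search}

In this subsection $t=t(a)\le m-2^{a-1}$, and we write
\[
L=\ln t,\qquad \Phi=\frac aL\max\Big\{\ln a,\ 2\ln\frac aL\Big\}.
\]
The first term of the maximum comes from structures with many small
coalitions. The second comes from coalitions that are slightly too big to be
seen in pairs. It is the larger term exactly when $L<\sqrt a$.

\begin{theorem}\label{th:gen}
If $L/\ln a\to\infty$, then $k_1(t)\le(1+o(1))\Phi$.
\end{theorem}

\begin{proof}
Since $m\le a^a$, it suffices to consider subsequences along which
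$L/(a\ln a)$ has a limit $\lambda\in[0,1]$. If $\lambda>0$, then
$\Phi\to1/\lambda$. For each fixed $k>1/\lambda$, Theorem~\ref{th:const}
gives $\ln t_1(k)\le(1/k+o(1))a\ln a<L$ for large $a$. So $k_1(t)\le k$, as
required.

Now let $\lambda=0$, so that $\Phi\to\infty$. Fix $0<\epsilon<1$ and put
$\Lambda=(1-\epsilon)L$. By Lemma~\ref{le:list} and $L/\ln a\to\infty$, all
classes of cardinality at most $e^\Lambda$ have been searched when $a$ is
large. Give each coalition the cost $c(S)=\ln\binom a{|S|}$. The class of
the completion of a packing $P$ has at most $\prod_{S\in P}\binom a{|S|}$
nodes. So every packing of total cost at most $\Lambda$ is seen. A packing
with one member is seen whatever its cost.

Take any structure, and let $\sigma=\epsilon\Lambda/\ln a$. Suppose that its
coalitions of size at most $\sigma$ cover $a_1$ agents, and that the others
cover $a_2=a-a_1$ agents. We group the two kinds separately.

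A coalition of the first kind has $c(S)\le|S|\ln a\le\epsilon\Lambda$. Fill
one group at a time, and close it when the next coalition would take its
cost above $\Lambda$. Each group but the last then costs more than
$(1-\epsilon)\Lambda$. This gives at most
$1+a_1\ln a/((1-\epsilon)\Lambda)$ groups.

A coalition of the second kind has $c(S)\le|S|\ln(ea/\sigma)$. Start with
each in a group of its own, and merge two groups whenever their total cost
is at most $\Lambda$. In the end at most one group costs $\Lambda/2$ or
less. This gives at most $1+2a_2\ln(ea/\sigma)/\Lambda$ groups.

All these groups are seen. Since $\ln(ea/\sigma)=\ln(a/L)+O(\ln\ln a)$,
grouping yields
\[
k_1(t)\le2+\frac a{(1-\epsilon)^2L}
\max\Big\{\ln a,\ 2\ln\frac aL+O(\ln\ln a)\Big\}
=\frac{1+o(1)}{(1-\epsilon)^2}\,\Phi .
\]
As $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\begin{theorem}\label{th:gen-tight}
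Theorem~\ref{th:gen} is tight among all off-line searches: if
$L/\ln a\to\infty$, then $k^*(t)\ge(1-o(1))\Phi$.
\end{theorem}

\begin{proof}
In Lemma~\ref{le:count}, use $\binom qjq^j\le a^{2j}$, $s!\le s^s$ and
$(a)_{js}\ge(a/e)^{js}$. For integers $1\le s<a/2$ and $j\ge2$ we obtain
\begin{equation}\label{eq:crit}
j\Big(s\ln\frac a{es}-2\ln a\Big)>L+\ln a
\quad\Longrightarrow\quad
k^*(t)\ge\frac{\lfloor a/s\rfloor}{j-1}.
\end{equation}
For $j>\lfloor a/s\rfloor$, which the lemma does not cover, the conclusion
holds because $k^*(t)\ge1$.

First fix $s\ge4$. For large $a$, the expression in parentheses is at least
$(s-3)\ln a$. So we may take
$j=1+\lfloor(L+\ln a)/((s-3)\ln a)\rfloor\ge2$, and
\[
k^*(t)\ge\Big\lfloor\frac as\Big\rfloor\frac{(s-3)\ln a}{L+\ln a}
=\Big(1-\frac3s-o(1)\Big)\frac{a\ln a}L .
\]
Since $s$ was arbitrary, $k^*(t)\ge(1-o(1))a\ln a/L$.

It remains to treat $L<\sqrt a$. Fix $\epsilon>0$, and take $j=2$ and
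$s=\lceil(1+\epsilon)L/(2\ln(a/L))\rceil$. Then $s\to\infty$ and
$s=O(L/\ln a)$. For large $a$ we have $es\le L$, and hence
\[
2s\ln\frac a{es}\ge(1+\epsilon)L>L+5\ln a .
\]
By~\eqref{eq:crit},
$k^*(t)\ge\lfloor a/s\rfloor=(1-o(1))\,2a\ln(a/L)/((1+\epsilon)L)$. Now let
$\epsilon$ tend to 0.
\end{proof}

\subsection{Polynomial extra search}\label{se:linear}

When few extra nodes are available, two savings become important. One node
can exhibit many groups of small coalitions at once. Also, not every group
has to be seen: if coalitions are sorted into a few piles, a structure with
many small coalitions has many from the same pile.

Let $3\le h\le a$ and $1\le g\le a$ be integers. The set $R(h,g)$ is the
union, over $s=2,\dots,h-1$, of the nodes built as follows. Put
$j=\lceil h/s\rceil\ge2$.
\begin{enumerate}
\item Divide the coalitions of size $s$ into at most $sa^{s-1}$ packings.
This can be done greedily, since each meets fewer than $sa^{s-1}$ others.
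Deal the packings into $g$ \emph{piles} of at most
$\lceil sa^{s-1}/g\rceil\le2sa^{s-1}/g$ packings each.
\item Let $\mathcal F$ be a smallest set of maps $A\to\{1,\dots,j\}$ such
that every map from at most $js$ agents to $\{1,\dots,j\}$ extends to a
member of $\mathcal F$.
\item For each $f\in\mathcal F$ and each sequence $Q_1,\dots,Q_j$ of
packings from one pile, with repetition allowed, include the completion of
the packing
\[
\bigcup_{i=1}^j\{S\in Q_i: f\text{ equals }i\text{ on all of }S\}.
\]
\end{enumerate}

\begin{lemma}\label{le:design}
For fixed $h$, $|R(h,g)|=O(a^{2h-4}\ln a/g)$. If $N$ contains $R(h,g)$, the
bottom two levels and the top node, then $k(N)\le a/h+h^2g$.
\end{lemma}

\begin{proof}
There are at most $(aj+1)^{js}$ partial maps in step 2, and a random map
extends a given one with probability at least $j^{-js}$. By the union bound,
$|\mathcal F|=O(\ln a)$. The number of nodes built for size $s$ is thus at
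most
\[
g\,(2sa^{s-1}/g)^j\,|\mathcal F|=O(a^{(s-1)j}\ln a/g),
\]
where we used $j\ge2$. Finally, $(s-1)j=sj-j\le(h+s-1)-2\le2h-4$.

Any $j$ disjoint coalitions $S_1,\dots,S_j$ of size $s$ from one pile are
seen together. Indeed, let $Q_i$ be the packing that contains $S_i$, and
choose $f\in\mathcal F$ equal to $i$ on $S_i$ for every $i$.

Now group the coalitions of any structure. Each coalition of size at least
$h$ is a group by itself. For each $2\le s<h$ and each pile, form as many
groups of $j=\lceil h/s\rceil$ coalitions as possible. Each group so far
covers at least $h$ agents, so there are at most $a/h$ of them. At most
$(h-2)g(h-1)$ coalitions of sizes $2,\dots,h-1$ remain, and each becomes a
group by itself. The singletons form one more group, seen in the top node.
The total is at most $a/h+h^2g$.
\end{proof}

The next two theorems concern bounds $a/h+d$ between $a/h$ and $a/(h-1)$.
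We fix an integer $h\ge3$ and a real $0<\epsilon<1$, and let $d=d(a)$
satisfy
\begin{equation}\label{eq:range}
\max\{h^2,\,4/\epsilon\}\le d\le(1-\epsilon)\frac a{h(h-1)}.
\end{equation}

\begin{theorem}\label{th:lin}
Under~\eqref{eq:range}, $t_1(a/h+d)=O(a^{2h-4}\ln a/d)$.
\end{theorem}

\begin{proof}
Let $g$ be the largest power of two with $h^2g\le d$. Then $1\le g\le a$ and
$g>d/(2h^2)$. By Lemma~\ref{le:design}, it is enough to search List II
through $R(h,g)$. The size bounds of the lemma form a geometric series for
each value of the first parameter. So the sets with first parameter below
$h$ have $O(a^{2h-6}\ln a)$ nodes in all, and those with first parameter
$h$, through $R(h,g)$, have $O(a^{2h-4}\ln a/g)$.
\end{proof}

\begin{theorem}\label{th:lin-tight}
Theorem~\ref{th:lin} is tight among all off-line searches up to its
logarithmic factor: under~\eqref{eq:range},
$t^*(a/h+d)=\Omega(a^{2h-4}/d)$.
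\end{theorem}

\begin{proof}
Let $|N|\le2^{a-1}+t$ and $k(N)\le a/h+d$, with $a>2h$. Put
$x=\lfloor hd/(1-\epsilon)\rfloor$, so that $1\le x\le a/(h-1)$, and put
$y=\lfloor(a-(h-1)x)/h\rfloor$. From a uniformly random ordering of the
agents, cut a packing $P$ with $x$ coalitions of size $h-1$ and $y$ of size
$h$. Then
\[
|P|\ge\frac ah+\frac xh-1\ge\frac ah+(1+\epsilon)d-2
\ge\frac ah+d+\frac{\epsilon d}2 .
\]
Write $n_{h-1}=x$ and $n_h=y\le ax$. Two given disjoint coalitions of sizes
$s,s'\in\{h-1,h\}$ both lie in $P$ with probability at most
\[
n_sn_{s'}\,s!\,s'!/(a)_{s+s'}=O(x^2a^{2-2h}).
\]
Only upper nodes can contain such a pair, and by Lemma~\ref{le:sparse} they
contain at most $2a^2t$ pairs. So for some outcome, only $O(td^2a^{4-2h})$
pairs of members of $P$ are seen. Delete one member of each such pair, and
apply planting with $j=1$ to the rest. This gives
$k(N)\ge|P|-O(td^2a^{4-2h})$. Hence $\epsilon d/2=O(td^2a^{4-2h})$, which is
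the claim.
\end{proof}

\begin{corollary}\label{co:stairs}
Fix an integer $h\ge2$. If $t/(a^{2h-5}\ln a)\to\infty$ and
$t/a^{2h-3}\to0$, then $k_1(t)$ and $k^*(t)$ are both $(1+o(1))a/h$.
\end{corollary}

\begin{proof}
For $h=2$, the top node gives $k_1(t)\le a/2+1$ by grouping. For $h\ge3$,
use Theorem~\ref{th:lin} with $d=\delta a$ for arbitrarily small fixed
$\delta>0$. For the lower bound, use Theorem~\ref{th:lin-tight} with $h+1$
in place of $h$ and $d=(1-\epsilon)a/(h(h+1))$. It shows that
$k^*(t)>a/(h+1)+d\ge(1-\epsilon)a/h$ for large $a$.
\end{proof}

\subsection{Positive and negative interpretations}

On the positive side, knowing the deadline is worth little. For
superpolynomial $t$, and for the polynomial $t$ of
Corollary~\ref{co:stairs}, Algorithm~\ref{al} is within a factor $1+o(1)$ of
the best off-line search designed for that particular $t$. In these ranges,
this answers the asymptotic form of the question in~\cite{S98} about anytime
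and design-to-time algorithms. For instance, with $t=\lfloor2^a/a\rfloor$, a
vanishing fraction of the unavoidable search, the bound is already
$(1+o(1))\log_2a$.

On the negative side, no off-line search of $O(2^a)$ nodes has a bound below
$(1-o(1))\log_2a$. Moreover, no off-line search of $C^a$ nodes, for constant
$C$, has a constant bound.

\subsection{Comparison to other algorithms}

\begin{itemize}
\item {\bf Search by levels.} After level $l\ge4$, the algorithm
of~\cite{S98} has the bound $\lfloor a/h\rfloor$ or $\lceil a/h\rceil$,
where $h=\lfloor(a-l)/2\rfloor+2$. For this to be at most a fixed integer
$k\ge2$, one needs $a-l\ge2a/(k+1)-4$. Level $l$ has at least $l^{a-l}$
nodes, so at least $m^{2/(k+1)-o(1)}$ nodes have been searched by then.
\item {\bf Search by largest coalition.} Dang and Jennings~\cite{DJ04}
obtain the bound $k=2q-1$ after searching the structures that have a
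coalition of at least $\lceil a(q-1)/q\rceil$ agents. For fixed $q\ge2$,
there are at least $B_{\lfloor a/q\rfloor}=m^{2/(k+1)-o(1)}$ of these.
\end{itemize}
Algorithm~\ref{al} needs $m^{1/k+o(1)}$ nodes. For $k=3$, the exponent thus
drops from $1/2$ to $1/3$. Theorem~\ref{th:const} also covers $1<k<2$, which
neither of the two guarantees above reaches short of exhaustive search.

Both of these searches consist of whole size classes at the points where
their guarantees apply. The next theorem limits every search of that kind.

\begin{theorem}\label{th:classes}
Fix an integer $h\ge3$. If $N$ is a union of size classes and
$k(N)<\lfloor a/(h-1)\rfloor$, then $|N|-2^{a-1}=\Omega(a^{2h-2})$.
\end{theorem}

\begin{proof}
Let $s=h-1\ge2$. By planting, $N$ contains a class $\mathcal C$ whose nodes
have $\mu\ge2$ coalitions of size $s$. Counting the choices of these
coalitions gives
\[
|\mathcal C|\ge\frac{(a)_{\mu s}}{(s!)^\mu\mu!}
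\ge\frac{(a/e)^{\mu s}}{(s!)^\mu\mu!}=\Omega(a^{2s}).
\]
The last step is immediate for $\mu\le2s$. For $\mu>2s$, the inequality
$\mu!\le a^\mu$ gives the lower bound $(a^{s-1}/(e^ss!))^\mu$, which
suffices because $s\ge2$.

Take the weights from the proof of Lemma~\ref{le:sparse}. Let each coalition
$S\ne A$ divide $w(S)$ equally among the nodes of $N$ that contain it. A
total of $2^{a-1}-1$ is handed out. The node $\{A\}$ receives nothing, and
no node receives more than 1. In a node of $\mathcal C$, pick two coalitions
of size $s$. Swapping a member of one with a member of the other gives a
different node of $\mathcal C$, so each of the remaining coalitions occurs
at least twice in $N$. The node therefore receives at most
$1/2+2(s-1)/(a-2)$, which is at most $2/3$ for large $a$. Hence
$2^{a-1}-1\le|N|-1-|\mathcal C|/3$.
\end{proof}

For large $a$, every bound $a/h+d$ allowed by~\eqref{eq:range} is below
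$\lfloor a/(h-1)\rfloor$. For these bounds, the best union of size classes
uses $\Omega(a^2d/\ln a)$ times as many extra nodes as Algorithm~\ref{al}.

\subsection{A variant of the problem: on-line search}\label{se:online}

An \emph{on-line} algorithm learns $V(CS)$ for each node that it searches,
and may use this to choose the next node. It does not observe individual
coalition values. We consider deterministic algorithms that return the best
node searched. As before, only nodes are counted. In both theorems below,
$k$ is an integer with $2\le k<a$, and $h=\lceil a/k\rceil$.

\begin{theorem}\label{th:on}
An on-line algorithm can guarantee the bound $k$ with at most
$\sum_{i=0}^{h-1}\binom ai$ extra nodes.
\end{theorem}

\begin{proof}
Search the bottom two levels and the top node $CS_{\rm top}$. For each
coalition $S$ with $2\le|S|<h$, search the node $CS_S$ that consists of $S$
and singletons. Since
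$V(CS_S)-V(CS_{\rm top})=v_S-\sum_{i\in S}v_{\{i\}}$, every node $CS$ whose
coalitions all have fewer than $h$ members satisfies
\[
V(CS)=V(CS_{\rm top})+\sum_{S\in CS,\ |S|\ge2}
\big(V(CS_S)-V(CS_{\rm top})\big).
\]
Use this formula to find the best such node, and search it. The number of
extra nodes is at most $2+\sum_{i=2}^{h-1}\binom ai$.

Let $W$ be the largest value found. Each coalition of $CS^*$ with at least
$h$ members is worth at most $W$. The smaller ones are together worth at
most $W$, because they can be extended to a node by adding singletons. If
there are no smaller ones, then $V(CS^*)\le(a/h)W\le kW$. Otherwise
$V(CS^*)\le(\lfloor(a-1)/h\rfloor+1)W=\lceil a/h\rceil W\le kW$.
\end{proof}

\begin{theorem}\label{th:on-tight}
If a deterministic on-line algorithm always searches at most $2^{a-1}+t$
nodes and guarantees a bound below $k+1$, then
$t\ge\binom{a-1}{h-1}/(3ak)$. So Theorem~\ref{th:on} is tight up to a factor
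$12a^2$.
\end{theorem}

\begin{proof}
Run the algorithm on the game in which $v_S=1$ if $S$ contains agent 1, and
$v_S=0$ otherwise. Every node has value 1. Let $N$ be the set of nodes
searched. Every coalition occurs in $N$, since otherwise its value could be
raised without limit and the run would not change.

Let $s=h-1$, so that $s\ge1$ and $ks\le a-1$. Call a coalition
$S\subseteq A\setminus\{1\}$ of size $s$ \emph{exposed} if $S$ or
$A\setminus S$ occurs in an upper node of $N$. By Lemma~\ref{le:sparse}, at
most $3at$ coalitions are exposed. Suppose that $3akt<\binom{a-1}s$. Choose
disjoint $S_1,\dots,S_k\subseteq A\setminus\{1\}$ of size $s$ uniformly at
random. With positive probability none is exposed, and we fix such a choice.

Raise the value of each $S_i$ to 1, and lower that of each $A\setminus S_i$
to 0. The only nodes of $N$ that can contain a changed coalition are the
nodes $\{S_i,A\setminus S_i\}$, and their value is still 1. So the algorithm
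makes the same run and returns value 1. The coalition $\{1\}$ keeps value 1
because $a-s\ge2$. Hence the completion of $\{S_1,\dots,S_k,\{1\}\}$ is
worth at least $k+1$, a contradiction.

For the last claim, $s<a/2$ gives
$\sum_{i\le s}\binom ai\le h\binom as\le2h\binom{a-1}s$. The two bounds thus
differ by a factor of at most $6akh\le12a^2$.
\end{proof}

For example, on-line search guarantees the bound 3 with
$2^{a-1}+O(1.89^a)$ nodes, whereas off-line search needs $m^{1/3+o(1)}$.
This confirms the suggestion in~\cite{S98} that on-line control could help,
even under the weaker of the two kinds of observation proposed there.

\section{Related research on coalition structure generation}

The model, the threshold $2^{a-1}$ and step 1 of our algorithm are due to
Sandholm et al.~\cite{S98,S99}. Dang and Jennings~\cite{DJ04} showed that it
pays to search parts of levels chosen by coalition size. Rahwan et
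al.~\cite{R09} organized the search by size classes, and derived bounds that
depend on the given game. See~\cite{Survey} for a survey.

The closest earlier work is by Rahwan, Michalak and Jennings~\cite{RMJ11}.
They ask for the minimum subset of structures that establishes each bound,
and present a complete answer. As we understand their method, it groups the
parts of integer partitions and selects whole size classes.
Theorems~\ref{th:lin} and~\ref{th:classes} show that no selection of whole
classes is minimum among all subsets, for large $a$ and bounds in the
range~\eqref{eq:range}. For superpolynomial extra search, our own upper
bounds use only whole classes, so the best union of classes is
asymptotically as good as Algorithm~\ref{al}. What we add there is the
asymptotic value of the optimum, a proof that arbitrary subsets do no
better, and one order of search that serves all these budgets.

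Another line of work reads the coalition values directly and measures
running time. Dynamic programming finds an optimal structure in $O(3^a)$
steps~\cite{Yeh}, and Stoian~\cite{St} recently went below base 3 for the
underlying subset convolution. Service and Adams~\cite{SA} obtain constant
ratios in less than $3^a$ time. The idea in Theorem~\ref{th:on} of
optimizing exactly over small coalitions and treating the large ones
separately is in the spirit of that work. Our results count searched
structures, and do not improve these running times. Optimizing over a range
that is fixed in advance is also central to truthful combinatorial auctions,
where Qiu and Weinberg~\cite{QW} study the tradeoff between approximation
and communication.

Several of our tools are standard. Sorting by value per member is the greedy
rule for the knapsack problem, and the groupings in Theorem~\ref{th:gen} are
elementary bin packing arguments. The piles follow Tur\'an's construction of
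graphs with no large independent set. The set $\mathcal F$ is a covering
array, in the manner of Kleitman and Spencer~\cite{KS}. The lower bounds use
the first moment and deletion methods~\cite{AS}.

\section{Conclusions and future research}

For off-line search with nonnegative coalition values, we found the best
worst case bound up to a factor $1+o(1)$ whenever the extra search is
superpolynomial. We found the least search for each constant bound above 1
up to a factor $e^{o(a)}$, and the least extra search for the linear bounds
in~\eqref{eq:range} up to a factor $O(\ln a)$. One anytime algorithm
achieves all three. For deterministic on-line search and integer bounds
$2\le k<a$, we found the least extra search up to a factor $12a^2$.

Some questions remain. The logarithmic gap between Theorems~\ref{th:lin}
and~\ref{th:lin-tight} leaves the leading constant of $k^*(t)$ undetermined
when $t$ lies between the orders $a^{2h-3}$ and $a^{2h-3}\ln a$. We do not
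know whether one order of search can be exactly optimal for every budget at
a given number of agents. It would also be useful to learn how much of the
asymptotic gain is present for the numbers of agents met in practice.

\end{document}
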